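# Efficient Inference for Incremental Causal Effects of Time to Treatment without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental intervention multiplies the hazard of treatment initiation by a factor $\theta$. Its effect is identified without positivity, yet the available uniform inference requires each subject's probability of remaining untreated to be bounded away from zero. We remove this requirement and determine what the removal costs. For multipliers bounded below by $c\in(1/2,1]$, a cross-fitted estimator with a tuning-free trimming rule is efficient, uniformly in $\theta$, when the treatment and outcome errors $\epsilon,\delta$ vanish and $\epsilon(\epsilon+\delta)^{2c-1}=o_p(n^{-1/2})$. Matching lower bounds show that neither the exponent nor the threshold $1/2$ can be improved, and the same estimator adapts to every intermediate degree of positivity. Over Hölder classes of order $s$ in dimension $d$, the threshold for $\sqrt n$-inference is $s=d/(4c-2)$.

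**Keywords:** Incremental intervention; Machine learning; Minimax rate; Positivity; Trimming.

## 1 Introduction

Many causal questions concern a change in how readily a treatment is taken up. Kennedy (2019) formalized such changes as incremental interventions, which multiply the odds of treatment and require no positivity assumption. Ying et al. (2025) introduced the version for continuous time to treatment, in which the hazard is multiplied by a function $\theta$. Rytgaard & van der Laan (2025) developed targeted estimation for a scalar multiplier in a richer event history model, and noted that extreme multipliers produce large weights.

The closest work to ours is Zhao et al. (2026). Their Theorem 3 states that a cross-fitted estimator based on the efficient influence function (EIF) converges to a Gaussian process indexed by $\theta$. It assumes that the true and estimated cumulative hazards are bounded. This is a strict positivity condition for remaining untreated. It fails in a screening program where some risk group is always tested before the end of follow-up. It also fails in a Cox model with one normal covariate.

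Weak positivity is well studied for the average treatment effect. Khan & Tamer (2010) showed that it can rule out the $\sqrt n$ rate. Ma & Wang (2020) and Dorn (2025) analyzed thresholded estimators under a tail condition that we borrow. For a power of a survival function without covariates, the critical exponent $1/2$ is familiar in actuarial science (Jones & Zitikis 2003). In the present problem the weight is a nonlinear functional of a whole estimated hazard path, and the estimand itself depends on that path.

In this paper we obtain the conclusion of Zhao et al. (2026) without positivity, for classes of interventions that may be infinite dimensional (Theorem 2). When $\theta\ge c$, with $1/2<c\le1$, the usual $n^{-1/4}$ requirement on the nuisance estimators becomes $n^{-1/(4c)}$. We find the minimax rate in terms of the nuisance errors on both sides of $c=1/2$, and for every degree of positivity (Theorems 3 and 4). We then show that, without positivity, exploiting Hölder smoothness cannot improve the exponent (Theorem 5). Along the way we show that the Donsker condition of Zhao et al. (2026) must be strengthened for their theorem to hold (Remark 1).

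## 2 Incremental intervention and effect

Let $T$ be the time of treatment initiation, $L$ the baseline covariates and $Y$ an outcome recorded at time $\tau$. The data are $n$ independent copies of $O=(Y,U,L)$, where $U=T\wedge\tau$. Put $\Delta=1(U<\tau)$ and $\mu_0(t,l)=E(Y|U=t,L=l)$. The cumulative hazard $\Lambda_0(\cdot|l)$ of $T$ is a continuous nondecreasing map from $[0,\tau]$ to $[0,\infty]$ that vanishes at zero. The value $\infty$ is allowed.

For any such cumulative hazard $\Lambda$ and any multiplier $\theta(t,l)$ we write, suppressing $l$,
$$S=e^{-\Lambda},\qquad S_\theta(t)=e^{-\int_0^t\theta\,d\Lambda},\qquad w=S_\theta/S,\qquad W=\theta(U)^\Delta w(U).$$
Under consistency and no unmeasured confounding, the mean outcome when the hazard is multiplied by $\theta$ is $\psi(\theta)=E(WY)$, with $W$ computed from $\Lambda_0$ (Ying et al. 2025). We study this functional for $\theta$ in a class $\Theta$. Below, TV denotes total variation in $t$.

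**Assumption 1** (Boundedness). There are $M\ge4$, $c\in(0,1]$ and $\gamma\in[0,\infty]$ such that:

- 1a. $E(Y^2|U,L)\le M^2$.
- 1b. $c\le\theta\le M$ and $\mathrm{TV}\{\theta(\cdot,l)\}\le M$ for all $\theta\in\Theta$ and all $l$.
- 1c. $\mathrm{pr}\{S_0(\tau|L)<x\}\le(Mx)^\gamma$ for all $x>0$. For $\gamma=\infty$ this means $S_0(\tau|L)\ge1/M$.

Assumption 1c always holds with $\gamma=0$, and so is no restriction. The parameter $\gamma$ records how much positivity happens to be present. Zhao et al. (2026) treat $\gamma=\infty$, whereas the Cox model with a normal covariate admits only $\gamma=0$.

**Assumption 2** (Intervention Class). $\Theta$ has a countable subset such that every member of $\Theta$ is the pointwise limit of a sequence in that subset. Moreover $\int_0^1\{\log\mathcal N(x)\}^{1/2}dx<\infty$, where $\mathcal N(x)$ is the supremum, over probability measures $\pi$, of the covering number of $\Theta$ in $L_2(\pi)$ at radius $x$.

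Assumption 2 holds for Lipschitz families with a compact finite-dimensional parameter set. It also holds for the class of all right-continuous functions of $t$ satisfying 1b, and for pointwise measurable VC classes such as threshold rules in $(t,l)$ (van der Vaart & Wellner 1996, Theorems 2.7.5 and 2.6.7).

Let $R=\Lambda_0(U|L)$. Continuity of $\Lambda_0$ and Assumption 1c give, for finite $\gamma$,
$$\mathrm{pr}(R>x|L)=e^{-x}1\{\Lambda_0(\tau|L)>x\},\qquad \mathrm{pr}(R>x)\le M^\gamma e^{-(1+\gamma)x}.\tag{1}$$
For $\gamma=\infty$ the first identity still holds, and $R\le\log M$. The weights satisfy $W\le M\bar w$ with $\bar w=e^{(1-c)R}$. Our rates are governed by the index
$$\alpha=\frac{c+\gamma}{1+\gamma}\qquad(\alpha=1\text{ if }\gamma=\infty).$$
Without positivity, $\alpha=c$. Under strict positivity, $\alpha=1$.

## 3 Efficient influence function

For a pair $(\Lambda,\mu)$ with $|\mu|\le M$, and for $t$ with $\Lambda(t)<\infty$, define
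$$Q(t)=S_\theta(t)^{-1}\Big\{\mu(\tau)S_\theta(\tau)-\int_t^\tau\mu\,dS_\theta\Big\}.$$
This is the mean outcome, under the intervention, of a subject still untreated at $t$. Thus $|Q|\le M$ and $dQ=\theta(Q-\mu)\,d\Lambda$. Set
$$\phi(\theta;\Lambda,\mu)=WY+\Delta\{1-\theta(U)\}w(U)Q(U)-\int_0^UQ\,dw.\tag{2}$$
Integration by parts gives the second form
$$\phi(\theta;\Lambda,\mu)=Q(0)+\int_0^Uw\,dQ+W\{Y-Q(U)\}.\tag{3}$$
For bounded $\Lambda$, Fubini's theorem shows that (2) is the function in Theorem 1 of Zhao et al. (2026). Their formula remains valid without positivity.

**Theorem 1** (Efficient Influence Function). *Under Assumption 1, $E\{\phi(\theta;\Lambda_0,\mu_0)\}=\psi(\theta)$. If $\alpha>1/2$, then $\phi(\theta;\Lambda_0,\mu_0)-\psi(\theta)$ has finite variance $\sigma^2(\theta)$ and is the EIF of $\psi(\theta)$ in the nonparametric model.*

All proofs are in the Supplementary Material.

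## 4 Estimation and Inference

Split the sample into a fixed number $K\ge2$ of folds of nearly equal size. For each fold, fit $(\hat\Lambda,\hat\mu)$ on the other folds.

**Assumption 3** (Nuisance Estimators). $\hat\Lambda(\cdot|l)$ is a continuous cumulative hazard, possibly infinite, and $|\hat\mu|\le M$.

Let $\mathcal B$ be the set of functions of $(t,l)$ with supremum norm and total variation in $t$ at most $M$. With expectations taken over a new observation, we measure the errors by
$$\eta(l)=\sup_{t}|\hat S(t|l)^{1/2}-S_0(t|l)^{1/2}|,\qquad\epsilon=\|\eta(L)\|_2,$$
$$\delta=\inf_{\bar\mu\in\mathcal B}\Big\{\|(\bar\mu-\mu_0)(U,L)\|_2+\big\|\sup_t|\hat\mu-\bar\mu|(t,L)\big\|_2\Big\}.$$
Write $\epsilon_n$ and $\delta_n$ for the largest errors over the folds.

The error $\eta(l)$ is at most $\sup_t|\hat\Lambda-\Lambda_0|(t|l)/2$. It is also at most the Hellinger distance between the fitted and true laws of $U$ given $L=l$. If $\mu_0\in\mathcal B$, as in Zhao et al. (2026), then $\delta$ is at most their supremum-norm error. If instead $\hat\mu\in\mathcal B$, then $\delta$ is at most the ordinary prediction error, which requires no accuracy where there are no data.

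Assumption 3 is easy to enforce. Clipping $\hat\mu$ does not increase $\delta$. If $\hat S$ is a step function, the jumps of $\hat S^{1/2}$ are at most $2\eta$, so linear interpolation of $\hat S^{1/2}$ at most triples $\epsilon$.

A small $\epsilon$ does not prevent a few estimated weights from being arbitrarily large. We detect them through the residuals $\hat R_i=\hat\Lambda(U_i|L_i)$ of Cox & Snell (1968). By (1), $e^x\mathrm{pr}(R>x)$ is nonincreasing for every distribution. We trim from the level at which the fitted residuals clearly violate this property. Within each fold let $N_j=\#\{i:\hat R_i\ge j\}$ for $j=0,1,\dots$, and put
$$\hat b=\min\Big\{j\ge1:\ e^jN_j>12\min_{0\le i<j}e^iN_i\Big\},\qquad\min\emptyset=\infty.\tag{4}$$
Let $\tilde\phi_i(\theta)$ equal $\phi_i(\theta;\hat\Lambda,\hat\mu)$ if $\hat R_i<\hat b$, and zero otherwise. Our estimators are
$$\hat\psi(\theta)=\frac1n\sum_{i=1}^n\tilde\phi_i(\theta),\qquad\hat\sigma^2(\theta)=\frac1n\sum_{i=1}^n\{\tilde\phi_i(\theta)-\hat\psi(\theta)\}^2.$$
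Rule (4) does not involve $\theta$, $c$, $\gamma$ or the nuisance errors.

**Theorem 2** (Process Convergence without Positivity). *Let Assumptions 1–3 hold with $\alpha>1/2$, and suppose that*
$$\delta_n=o_p(1),\qquad\epsilon_n(\epsilon_n+\delta_n)^{2\alpha-1}=o_p(n^{-1/2}).\tag{5}$$
*Then*
$$\sup_{\theta\in\Theta}\Big|\hat\psi(\theta)-\frac1n\sum_{i=1}^n\phi_i(\theta;\Lambda_0,\mu_0)\Big|=o_p(n^{-1/2}).\tag{6}$$
*If also $\inf_\Theta\sigma>0$, the following hold.*

*(a) $\sqrt n(\hat\psi-\psi)/\hat\sigma\rightsquigarrow G$ in $\ell^\infty(\Theta)$, where $G$ is the centered Gaussian process whose covariance is the correlation function of the EIF.*

*(b) Let $\hat q$ be the $(1-\beta)$ quantile, given the data, of $\sup_\theta|n^{-1/2}\sum_i\xi_i\{\tilde\phi_i(\theta)-\hat\psi(\theta)\}/\hat\sigma(\theta)|$, where the $\xi_i$ are independent random signs. The band $\hat\psi\pm\hat q\hat\sigma/\sqrt n$ covers $\psi$ on all of $\Theta$ with probability tending to $1-\beta$.*

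Taking $\gamma=0$ gives efficient uniform inference for $c>1/2$ with no positivity condition. For interventions that only accelerate treatment, $c=1$, and (5) is the usual product condition. Positivity can then be dropped at no cost in rate.

The proof also sharpens the result of Zhao et al. (2026) for their own estimator. It removes their fourth moment of $Y$ and their $L_4$ rate for $\hat\Lambda$.

**Corollary 1.** *If $\Lambda_0$ and $\hat\Lambda$ are bounded by a constant, Theorem 2 holds with $\alpha=1$ for the untrimmed estimator, and Assumption 1a may be replaced by $|\mu_0|\le M$ and $E(Y^2)<\infty$.*

*Remark 1.* In place of Assumption 2, Zhao et al. (2026) assume only that $\{\phi(\theta;\Lambda_0,\mu_0):\theta\in\Theta\}$ is Donsker. This is not sufficient. Let $L$ be uniform on $[0,1]$, let $T$ be an independent standard exponential, and let $\tau=1$ and $Y=L$. Let $\Theta$ consist of the functions of $l$ that equal 2 on a finite union of intervals with rational endpoints, and 1 elsewhere. By (3), $\phi(\theta;\Lambda_0,\mu_0)=L$ for every $\theta$.

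With $\hat\Lambda=\Lambda_0$ and $\hat\mu=\mu_0+n^{-1/4}$, all of their assumptions hold, and $\phi(\theta;\hat\Lambda,\hat\mu)=L+n^{-1/4}(1-W)$. Choose $\theta$ with $\theta(L_i)=2-\Delta_i$ for all $i$. Then $1-W_i=(1-e^{-1})(1-\Delta_i)$, so the supremum of their studentized process is of order $n^{1/4}$. The parametric families for which they verify the Donsker condition do satisfy Assumption 2.

We next give the rate of $\hat\psi$ when (5) fails or $\alpha\le1/2$. Define
$$r_n(\epsilon,\delta)=\begin{cases}n^{-1/2}+\epsilon(\epsilon+\delta)^{2\alpha-1},&\alpha>1/2,\\ n^{-\alpha}+\epsilon^{2\alpha},&\alpha\le1/2.\end{cases}$$

**Theorem 3** (Rate of Convergence). *Let Assumptions 1–3 hold, and put $r_n=r_n(\epsilon_n,\delta_n)$. If $\alpha\ne1/2$, then $\hat\psi(\theta)-\psi(\theta)=O_p(r_n)$ for each $\theta$. The supremum of the error over $\Theta$ is $O_p(r_n)$ if $\alpha>1/2$, and $O_p(r_n\log^3n)$ if $\alpha\le1/2$. These bounds are uniform over the distributions and nuisance estimators that satisfy the assumptions.*

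## 5 Optimality

We first use the structure-agnostic formulation of Balakrishnan et al. (2023), in which the analyst is given nuisance estimates together with bounds on their errors.

**Theorem 4** (Lower Bound). *Fix $\gamma\in[0,\infty]$ and a constant $\theta\in(0,M]$ other than 1, and let $c=\theta\wedge1$. There is $\kappa>0$ with the following property. For all $n\ge2$, $\epsilon\in[0,1]$ and $\delta\in[n^{-1/2},1]$, there is a nonrandom pair $(\hat\Lambda,\hat\mu)$ such that*
$$\inf_{\check\psi}\sup_P\mathrm{pr}_P\{|\check\psi-\psi_P(\theta)|\ge\kappa\,r_n(\epsilon,\delta)\}\ge1/4.$$
*The infimum is over all estimators. The supremum is over the laws that satisfy Assumption 1 and under which the errors of $(\hat\Lambda,\hat\mu)$ are at most $(\epsilon,\delta)$. If $\alpha=1/2$, the term $n^{-1/2}$ in $r_n$ may be raised to $(\log n/n)^{1/2}$.*

Thus $\hat\psi$ attains the minimax rate for every $\alpha\neq1/2$, without knowledge of $\gamma$, $\epsilon$ or $\delta$. The condition $\alpha>1/2$ in Theorem 2 is necessary even when $\Lambda_0$ is known, and the exponent in (5) is sharp.

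One might hope to do better by using smoothness. For the average treatment effect under positivity, higher order influence functions lower the smoothness needed for $\sqrt n$-inference from $d/2$ to $d/4$ (Robins et al. 2008). No such gain is available here.

Fix $s>0$. Let $\mathcal M\subset\mathcal B$ contain the function $1(t=\tau)$ and have supremum-norm metric entropy $O(x^{-d/s})$ at radius $x$. For $M$ large enough, an example is a Hölder ball of order $\max\{1,s(d+1)/d\}$ on $t<\tau$, combined with one of order $s$ at $t=\tau$. Let $\mathcal H_s$ be the set of laws such that:

- $L\in[0,1]^d$, with an arbitrary distribution, and $|Y|\le1$;
- $\mu_0\in\mathcal M$;
- for each $t$, the function $S_0(t|\cdot)^{1/2}$ lies in the Hölder ball of order $s$ and radius $M$.

No positivity is imposed, and $S_0$ need only be continuous in $t$.

**Theorem 5** (Smoothness Threshold).

*(a) Let $\Theta$ satisfy Assumptions 1b and 2. There are nuisance estimators for which, uniformly over $\mathcal H_s$,*
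$$\sup_{\theta\in\Theta}|\hat\psi(\theta)-\psi(\theta)|=O_p\big(n^{-1/2}+n^{-2cs/(2s+d)}\log^5n\big).$$
*If $(4c-2)s>d$, they satisfy (5), so that Theorem 2 applies.*

*(b) For each constant $\theta>0$ that is not an integer, there is $\kappa>0$ such that for all large $n$*
$$\inf_{\check\psi}\sup_{P\in\mathcal H_s}\mathrm{pr}_P\big\{|\check\psi-\psi_P(\theta)|\ge\kappa\,n^{-2\theta s/(2s+d)}(\log n)^{-2\theta}\big\}\ge1/4.$$
*This holds even if $\mu_0$ and the law of $L$ are known.*

Consider the range of constants $\Theta=[c,M]$, which contains the null intervention $\theta=1$. Apply (b) with $\theta=c$, or with $\theta$ slightly above 1 if $c=1$. It follows that efficient uniform inference is possible when $(4c-2)s>d$, and that no estimator of the curve is $\sqrt n$-consistent over $\mathcal H_s$ when $(4c-2)s<d$. We do not settle the case of equality or the exact logarithmic factors, and we do not treat time-varying covariates.

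## References

Balakrishnan, S., Kennedy, E. H. & Wasserman, L. (2023), 'The fundamental limits of structure-agnostic functional estimation', arXiv:2305.04116.

Boucheron, S., Bousquet, O. & Lugosi, G. (2005), 'Theory of classification: a survey of some recent advances', *ESAIM Probab. Stat.* 9, 323–375.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2014), 'Anti-concentration and honest, adaptive confidence bands', *Ann. Statist.* 42, 1787–1818.

Cox, D. R. & Snell, E. J. (1968), 'A general definition of residuals', *J. R. Stat. Soc. B* 30, 248–275.

Dorn, J. (2025), 'How much weak overlap can doubly robust t-statistics handle?', arXiv:2504.13273.

Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Han, Y., Jiao, J., Weissman, T. & Wu, Y. (2020), 'Optimal rates of entropy estimation over Lipschitz balls', *Ann. Statist.* 48, 3228–3250.

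Jiao, J., Venkat, K., Han, Y. & Weissman, T. (2015), 'Minimax estimation of functionals of discrete distributions', *IEEE Trans. Inform. Theory* 61, 2835–2885.

Jones, B. L. & Zitikis, R. (2003), 'Empirical estimation of risk measures and related quantities', *N. Am. Actuar. J.* 7(4), 44–54.

Kennedy, E. H. (2019), 'Nonparametric causal effects based on incremental propensity score interventions', *J. Amer. Statist. Assoc.* 114, 645–656.

Khan, S. & Tamer, E. (2010), 'Irregular identification, support conditions, and inverse weight estimation', *Econometrica* 78, 2021–2042.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999), 'On estimation of the $L_r$ norm of a regression function', *Probab. Theory Related Fields* 113, 221–253.

Ma, X. & Wang, J. (2020), 'Robust inference using inverse probability weighting', *J. Amer. Statist. Assoc.* 115, 1851–1860.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008), 'Higher order influence functions and minimax estimation of nonlinear functionals', arXiv:0805.3040.

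Rytgaard, H. C. & van der Laan, M. J. (2025), 'Causal inference for calibrated scaling interventions on time-to-event processes', arXiv:2510.16798.

Timan, A. F. (1963), *Theory of Approximation of Functions of a Real Variable*, Pergamon.

van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Yatracos, Y. G. (1985), 'Rates of convergence of minimum distance estimators and Kolmogorov's entropy', *Ann. Statist.* 13, 768–774.

Ying, A., Zhao, Z. & Xu, R. (2025), 'Incremental causal effect for time to treatment initialization', *International Conference on Learning Representations*.

Zhao, Z., Ying, A. & Xu, R. (2026), 'Efficient inference for incremental causal effects of time to treatment', arXiv:2605.29348.

# Supplementary Material

## S1 Proofs of Theorems

### S1.1 Notation

For the upper bounds we fix a fold of size $m\asymp n$ and condition on its training data. Let $P_m$ be the average over the fold, and $P$ the expectation over a new observation. Constants in $\lesssim$ depend only on the fixed quantities in the assumptions. Unless stated otherwise, $\Lambda,S,w,Q,\phi_\theta$ are computed at the truth, and hats denote their estimated versions. We abbreviate van der Vaart & Wellner (1996) as VW.

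For any pair $(\Lambda,\mu)$ we have $w\le e^{(1-c)\Lambda}$ and $dw=(1-\theta)w\,d\Lambda$. The positive variation of $w$ on $[0,t]$ is therefore at most $e^{(1-c)\Lambda(t)}-1$. Since $w>0$, this and (2) give
$$w(t)+\mathrm{TV}_{[0,t]}(w)\le3e^{(1-c)\Lambda(t)},\qquad|\phi(\theta;\Lambda,\mu)|\lesssim(1+|Y|)e^{(1-c)\Lambda(U|L)}.\tag{S1}$$

For any random variable $\chi\in[0,1]$,
$$E(\chi\bar w)\lesssim(E\chi)^\alpha.\tag{S2}$$
Indeed, $\bar w$ is bounded if $\alpha=1$. Otherwise (1) gives $\mathrm{pr}(\bar w>y)\lesssim y^{-1/(1-\alpha)}$. Then $E(\chi\bar w)\le yE\chi+E(\bar w-y)_+\lesssim yE\chi+y^{-\alpha/(1-\alpha)}$, and we take $y=(E\chi)^{\alpha-1}$.

Put $\bar\epsilon=\epsilon+n^{-1/2}$ and $\rho(l)=\max\{4\eta(l)^2,n^{-1/(1+\gamma)}\}$. If $\gamma=\infty$, replace the second entry of the maximum by $1/n$. Define the tail event and an infeasible trimmed score by
$$\mathcal T=\{S(U|L)<\rho(L)\},\qquad\phi^*_\theta=\hat\phi_\theta1_{\mathcal T^c}.$$
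From (1), and from $|\log(1+x)|\le2|x|$ for $|x|\le1/2$,
$$P(\mathcal T)\lesssim\bar\epsilon^2,\qquad|\hat\Lambda-\Lambda|\le4\eta S^{-1/2}\le2\quad\text{wherever }S\ge\rho.\tag{S3}$$

### S1.2 Proof of Theorem 1

*Proof.* With $f=(1-\theta)wQ$, (2) reads $\phi_\theta=WY+\Delta f(U)-\int_0^Uf\,d\Lambda$. Both $\Delta f(U)$ and $\int_0^Uf\,d\Lambda$ have mean $E\int fS\,d\Lambda$, so $P\phi_\theta=\psi(\theta)$. If $\alpha>1/2$, then $E\bar w^2<\infty$, and (S1) gives finite variance.

Let $dP_x=(1+xg)dP$, with $g$ bounded and of mean zero. Put $g_1(t)=E(g|U=t,L)$ and $g_2(t)=E(g|U\ge t,L)$. Under $P_x$ the hazard is $d\Lambda_x=(1+xg_1)(1+xg_2)^{-1}d\Lambda$. For small $|x|$, the derivative of $(1+xg)W_xY$ is bounded by a multiple of $|Y|(1+R)e^{(1-c/2)R}$, which is integrable. Since $E\{WY1(U\ge t)|L\}=S_\theta(t)Q(t)$, the derivative of $\psi$ at $x=0$ is
$$E(gWY)+E\int fS(g_1-g_2)\,d\Lambda=E(g\phi_\theta).$$
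Bounded scores are dense among the mean-zero elements of $L_2(P)$, which proves the claim. ∎

### S1.3 Proof of Theorem 2

We use three lemmas, which hold under Assumptions 1–3 and are proved in Section S2.

**Lemma 1.** *$P_m\sup_\theta|\tilde\phi(\theta)-\phi^*_\theta|=O_p(\bar\epsilon^{2\alpha})$, uniformly in the law and the training data.*

**Lemma 2.** *$\sup_\theta|P\phi^*_\theta-\psi(\theta)|$ is at most a constant times $\bar\epsilon^{2\alpha}+\epsilon\delta^{2\alpha-1}$ if $\alpha>1/2$, $\bar\epsilon\log n$ if $\alpha=1/2$, and $\bar\epsilon^{2\alpha}$ if $\alpha<1/2$.*

**Lemma 3.** *Let $F=C(1+|Y|)(1+R)^2\bar w$, with $C$ large enough.*

*(a) The classes $\{\phi_\theta\}$ and $\{\phi_\theta^*\}$ are pointwise measurable, with envelopes $F$ and $F1_{\mathcal T^c}$. Their uniform $L_2$ covering numbers, at $x$ times the norm of the envelope, are at most $\mathcal N(x)$.*

*(b) If $\alpha>1/2$, then $\|F\|_2\lesssim1$, and $\|\sup_\theta|\phi^*_\theta-\phi_\theta|\|_2\to0$ as $\bar\epsilon+\delta\to0$.*

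*Proof of Theorem 2.* Consider a pointwise measurable class with envelope $F$ and uniform entropy integral $\mathcal J$. Theorem 2.14.1 of VW bounds $E\sup_f\sqrt m|(P_m-P)f|$ by a multiple of $E\{\mathcal J(\vartheta)\|F\|_m\}$. Here $\|\cdot\|_m$ is the empirical norm and $\vartheta=\sup_f\|f\|_m/\|F\|_m$. Splitting according to whether $\vartheta\le x$ gives, for $0<x\le1$,
$$E\sup_f\sqrt m|(P_m-P)f|\lesssim\mathcal J(x)\|F\|_2+x^{-1}\mathcal J(1)\big\|\sup_f|f|\big\|_2.\tag{S4}$$

In each fold,
$$P_m\{\tilde\phi(\theta)-\phi_\theta\}=P_m\{\tilde\phi(\theta)-\phi^*_\theta\}+(P_m-P)(\phi^*_\theta-\phi_\theta)+\{P\phi^*_\theta-\psi(\theta)\}.$$
Condition (5) and $\alpha>1/2$ give $\bar\epsilon^{2\alpha}+\epsilon\delta^{2\alpha-1}=o_p(n^{-1/2})$. By Lemmas 1 and 2, the first and third terms are uniformly $o_p(n^{-1/2})$. So is the second, by Lemma 3 and (S4), letting $n\to\infty$ and then $x\to0$. This proves (6).

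The class $\{\phi_\theta\}$ is Donsker by Lemma 3 (VW, Theorem 2.5.2), so its squares obey a uniform law of large numbers (VW, Lemma 2.10.14). The inequality $P_mf^2\le m(P_m|f|)^2$ and Lemma 1 give $P_m\sup_\theta\{\tilde\phi(\theta)-\phi_\theta^*\}^2=o_p(1)$. Lemma 3(b) gives the same for $\phi^*_\theta-\phi_\theta$. Hence $\sup_\Theta|\hat\sigma-\sigma|=o_p(1)$, and (a) follows.

For (b), apply Lemma 1, and apply (S4) to the mean-zero class $\{\xi(\phi^*_\theta-\phi_\theta)\}$. Together with the uniform consistency of $\hat\psi$ and $\hat\sigma$, these show that the multiplier process is uniformly within $o_p(1)$ of $n^{-1/2}\sum_i\xi_i\{\phi_\theta(O_i)-\psi(\theta)\}/\sigma(\theta)$. Given the data, the latter converges weakly to $G$ in probability (VW, Theorem 2.9.6). The supremum of $|G|$ has a continuous distribution because $G$ has unit variance (Chernozhukov et al. 2014, Corollary 2.1). The coverage statement follows. ∎

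### S1.4 Proof of Corollary 1

*Proof.* Lemmas 2 and 3 use Assumption 1a only through $|\mu_0|\le M$ and $\|F\|_2<\infty$, and now $F\lesssim1+|Y|$. Since $\hat\Lambda$ is bounded, $|E(\hat\phi_\theta|U,L)|\lesssim1$. Hence $|P(\hat\phi_\theta-\phi^*_\theta)|\lesssim P(\mathcal T)\lesssim\bar\epsilon^2$. The bounds in the proof of Lemma 3(a) now hold on $\mathcal T$ as well. Both lemmas therefore hold with $\hat\phi_\theta$ in place of $\phi^*_\theta$ and with envelope $F$. The proof of Theorem 2 then applies, and Lemma 1 is not needed. ∎

### S1.5 Proof of Theorem 3

*Proof.* By Lemmas 1 and 2, it remains to bound $(P_m-P)\phi^*_\theta$. If $\alpha>1/2$, it is uniformly $O_p(n^{-1/2})$ by (S4) with $x=1$.

Let $\alpha\le1/2$. On $\mathcal T^c$ we have $R\le\log n$ and $\bar w\le n^{1-\alpha}$. Integrating the tail bound for $\bar w$ shows that $E(\bar w^21_{\mathcal T^c})$ is $O(n^{1-2\alpha})$ if $\alpha<1/2$, and $O(\log n)$ if $\alpha=1/2$. The pointwise claim follows from (S1), (S3) and Chebyshev's inequality. The uniform claim follows from (S4), since $\|F1_{\mathcal T^c}\|_2\lesssim n^{1/2-\alpha}\log^3n$. ∎

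### S1.6 Proof of Theorem 4

*Proof.* It suffices to treat the two terms of $r_n$ separately. In both constructions $L$ is uniform on $[0,1]$, $Y$ is binary, and $S_0(t|l)=1-\{1-p(l)\}t/\tau$.

*The sampling term.* If $\alpha<1$, take $p(l)=l^{1/\gamma}$, with $p=0$ when $\gamma=0$. Assumption 1c holds. By (1), $V=S_0(U|L)^{1+\gamma}$ is uniform, and $W=\theta^\Delta V^{\alpha-1}$. Put $g=V^{\alpha-1}1(V\ge1/n)$. Then
$$\|g\|_2^2=\int_{1/n}^1v^{2\alpha-2}dv,\qquad\sup g\le2\sqrt n\|g\|_2,\qquad E(Wg)\ge\theta\|g\|_2^2.$$
If $\alpha=1$, take $p=1/2$ and $g=1$, so that $E(Wg)=1$.

Compare $\mu_0=1/2$ with $\mu_0=1/2+g/(8\sqrt n\|g\|_2)$. Both laws are admissible for $\hat\Lambda=\Lambda_0$ and $\hat\mu=1/2$. The Kullback–Leibler divergence between the two samples is at most $1/16$. The two values of $\psi(\theta)$ differ by at least a constant times $\|g\|_2/\sqrt n$. This is of order $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-\alpha}$, according as $\alpha$ is above, at or below $1/2$. Le Cam's two-point bound gives the claim.

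*The nuisance term.* Assume $\epsilon>0$, and let $p_0,a,b\in[0,1/2]$ and $l_0\in(0,1]$. Set $Y=0$ whenever $U<\tau$. Under the reference law, $\mu_0(\tau,l)=1/2$, and $p$ equals $p_0$ on $[0,l_0]$ and $1/2$ elsewhere. Let $(\hat\Lambda,\hat\mu)$ be the nuisance functions of this law.

Divide $[0,l_0]$ into $k$ equal intervals with independent random signs. On an interval with sign $\xi$, set
$$p=p_0(1+a\xi),\qquad p\,\mu_0(\tau,\cdot)=p_0\{1+(a+b)\xi\}/2.$$
These are valid laws. On $[0,l_0]$ we have $\eta^2\le p_0a^2$ and $p\{\mu_0(\tau,\cdot)-1/2\}^2\le p_0b^2$. The squared errors of $(\hat\Lambda,\hat\mu)$ are thus at most $l_0p_0a^2$ and $l_0p_0b^2$.

The law of $(Y,U)$ given $L$ is affine in $\xi$. The mixture of the sample laws therefore agrees with the reference law unless two of the $L_i$ share an interval. Their total variation distance is at most $n^2/k$. As $k\to\infty$, the change in $\psi(\theta)=E\{p(L)^\theta\mu_0(\tau,L)\}$ converges in probability to
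$$\Gamma=\tfrac12l_0p_0^\theta\big[E(1+a\xi)^\theta-1+bE\{\xi(1+a\xi)^{\theta-1}\}\big].$$
Both $E(1+a\xi)^\theta-1$ and $E\{\xi(1+a\xi)^{\theta-1}\}$ have the sign of $\theta-1$, and they are of order $a^2$ and $a$ respectively. Hence $|\Gamma|\gtrsim l_0p_0^\theta a(a+b)$. For $k$ large, every estimator errs by $|\Gamma|/3$ with probability at least $1/4$ under one of these laws.

If $\alpha=1$, choose $p_0=1/2$, $l_0=1$, $a=\epsilon/2$ and $b=\delta/2$. Then $p\ge1/4$ and $|\Gamma|\gtrsim\epsilon(\epsilon+\delta)$.

If $\alpha<1$, put $\delta'=\delta1(\alpha>1/2)$ and $\omega=\epsilon\vee\delta'$, and choose
$$p_0=\omega^{2/(1+\gamma)}/2,\qquad l_0=p_0^\gamma,\qquad a=\epsilon/(2\omega),\qquad b=\delta'/(2\omega).$$
Then $\mathrm{pr}\{p(L)<x\}\le(2x)^\gamma$, the error constraints hold, and $|\Gamma|\gtrsim\epsilon\omega^{2\alpha-1}$. This is the required order in both regimes. ∎

### S1.7 Proof of Theorem 5

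*Proof of (a).* By Theorem 3 with $\gamma=0$, it suffices to construct estimators with
$$\epsilon+\delta=O_p\big(m^{-s/(2s+d)}\log^{3/2}m\big).\tag{S5}$$
Here $m\asymp n$ and $\|\cdot\|_m$ refer to the training sample. If $(4c-2)s>d$, then $2cs/(2s+d)>1/2$, so (S5) also implies (5).

Let $h^{-1}=\lceil m^{1/(2s+d)}\rceil$. Take $\hat\mu$ to be the least squares fit over a minimal $h^s$-net of $\mathcal M$. Least squares over $N$ bounded candidates has mean squared error at most twice the best one plus $O\{(1+\log N)/m\}$ (Györfi et al. 2002, Theorem 7.1). Since $\hat\mu\in\mathcal B$, this gives $\delta=O_p(h^s)$.

For $S_0$ we use a minimum distance estimator in the manner of Yatracos (1985), on the square-root scale. Partition $[0,1]^d$ into cubes $I$ of side $h$. Let $\mathcal G_I$ be the polynomials of degree at most $s$ with values in $[0,2]$ on $I$. Let $\mathcal A_I$ be the subsets of $I$ defined by at most four polynomial inequalities of degree at most $s$. On $I$, let $\hat g_t\in\mathcal G_I$ minimize
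$$\sup_{A\in\mathcal A_I}\big|\,\|1_Ag\|_m-\|1_A1(U\ge t)\|_m\big|.$$

Put $\zeta=(\log m/m)^{1/2}$. Over a class of sets of bounded VC dimension, with probability at least $1-1/m$, the square roots of the empirical and true probabilities differ by $O(\zeta)$ uniformly (Boucheron et al. 2005, Theorem 5.1). Apply this to the sets $A\cap\{U\ge t\}$ and $A\cap\{g^2>y\}$, over all cubes. Integrating over $y\in[0,4]$ with Minkowski's inequality, we find that every empirical norm in the criterion is within $O(\zeta)$ of its population version.

A Taylor polynomial, shifted up by $O(h^s)$, gives $g_t\in\mathcal G_I$ within $O(h^s)$ of $S_0(t|\cdot)^{1/2}$ on $I$. Comparing the criterion at $\hat g_t$ and $g_t$ yields, for all $t$ and $A\in\mathcal A_I$,
$$\big|\,\|1_A\hat g_t\|_2-\|1_Ag_t\|_2\big|\lesssim\zeta_I:=\zeta+h^sP(I)^{1/2}.$$
For $A=I\cap\{x<\pm(\hat g_t-g_t)\le2x,\ y<\hat g_t+g_t\le2y\}$, the left side is at least $xP(A)^{1/2}/4$. Summing over both signs and over dyadic $x,y\in[1/(2m),4]$ gives
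$$\sup_t\|1_I(\hat g_t-g_t)\|_2^2\lesssim\zeta_I^2\log^2m.$$

Let $f_1,f_2,\dots$ be an orthonormal basis, in $L_2(P|_I)$, of the polynomials of degree at most $s$. Outside a single null set, every such polynomial satisfies $g^2\le\|1_Ig\|_2^2\sum_jf_j^2$ on $I$. The supremum over $t$ can therefore be moved inside the norm at the cost of a constant. Put $\eta'=\sup_t|\hat g_t-S_0^{1/2}|$. Summing over cubes gives
$$\|\eta'\|_2^2\lesssim(h^{-d}\zeta^2+h^{2s})\log^2m\lesssim h^{2s}\log^3m.$$

Finally, let $0=t_0<t_1<\cdots$ list $0$, $\tau$ and the observed values of $U$. We may take $\hat g_t$ constant in $t$ on each $(t_{j-1},t_j]$, and $S_0^{1/2}$ then varies by at most $2\eta'$ there. Set $\hat S(t_j)^{1/2}=\min(1,\hat g_{t_1},\dots,\hat g_{t_j})$ and interpolate $\hat S^{1/2}$ linearly. Since $S_0$ is monotone, $\eta\le3\eta'$. This proves (S5). ∎

*Proof of (b).* We use the moment matching method of Lepski et al. (1999), which Han et al. (2020) applied to densities near zero. Let $E_J$ be the error of best uniform approximation of $x^\theta$ on $[0,1]$ by polynomials of degree $J$. We need two facts (Jiao et al. 2015; Timan 1963, Section 7.2). First, there are two laws on $[0,1]$ whose moments agree up to order $J$ and whose means of $x^\theta$ differ by $2E_J$. Second, $E_J\asymp J^{-2\theta}$ when $\theta$ is not an integer. Take $J=\lceil\log n\rceil$.

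Let $L$ be uniform and $Y=1-\Delta$, so that $\mu_0=1(t=\tau)$. Put $h^{-1}=\lceil n^{1/(2s+d)}\rceil$, $q=\lceil s\rceil+1$ and $p_0=\kappa_0h^{2s}$, with $\kappa_0\le1$ small. Let $B$ be a nonzero smooth function with values in $[0,1]$ and support inside the open unit cube.

Divide $[0,1]^d$ into cubes of side $h$ with corners $l_j$, and draw $\xi_j$ independently from one of the two laws. Let $S_0$ fall linearly from 1 to $p_0$ on $[0,\tau/2]$. For $v=2t/\tau-1\in[0,1]$ and $l$ in cube $j$, set
$$S_0(t|l)=p_0\big[1-v+v\,\xi_jB\{(l-l_j)/h\}^{2q}\big].$$

The function $(y,x)\mapsto(y^{2q}+x^{2q})^{1/2}$ is smooth away from the origin and homogeneous of degree $q$. Its derivatives of order below $q$ are therefore continuous and bounded on $[0,1]^2$. Substitute $y=(1-v)^{1/(2q)}$ and $x=(v\xi_j)^{1/(2q)}B$. It follows that the derivatives of $S_0(t|\cdot)^{1/2}$ of order $i\le\lceil s\rceil$ are $O(\kappa_0^{1/2}h^{s-i})$, uniformly in $v$ and $\xi_j$. For small $\kappa_0$, all of these laws belong to $\mathcal H_s$.

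Call a subject a survivor if $U>\tau/2$. The joint law of the covariates, the survivor indicators and the data of the non-survivors is free of the $\xi_j$. Given these, the likelihood is a product over cubes of polynomials in $\xi_j$, each of degree at most the number of survivors in its cube. The two mixtures thus agree unless some cube has more than $J$ survivors. A subject is a survivor in a given cube with probability $p_0h^d\le1/n$. The total variation distance is therefore at most $h^{-d}/(J+1)!$, which tends to zero.

On the other hand, $\psi(\theta)=p_0^\theta\big(\int B^{2q\theta}\big)h^d\sum_j\xi_j^\theta$. Its two prior means differ by a quantity of order $p_0^\theta J^{-2\theta}$. Its prior standard deviations are $O(p_0^\theta h^{d/2})$, which is of smaller order. An estimator violating (b) for small $\kappa$ would thus distinguish the two mixtures, a contradiction. ∎

## S2 Proofs of Lemmas

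### S2.1 Proof of Lemma 1

*Proof.* By (S1) and (S3), $\sup_\theta|\tilde\phi(\theta)-\phi^*_\theta|\lesssim(1+|Y|)(\Gamma_1+\Gamma_2)$, where
$$\Gamma_1=\bar w\,1(\hat R\ge\hat b),\qquad\Gamma_2=e^{(1-c)\hat R}\,1_{\mathcal T}1(\hat R<\hat b).$$
These depend on the fold only through the pairs $(U_i,L_i)$. By Assumption 1a and the conditional Markov inequality, it suffices to show that $P_m\Gamma_1$ and $P_m\Gamma_2$ are $O_p(\bar\epsilon^{2\alpha})$.

*The trimmed subjects.* Let $p_j=P(\hat R\ge j)$, and let $t_j$ be the first time at which $\hat\Lambda(\cdot|l)$ reaches $j$. Then $P(\hat R\ge j|l)$ equals $S(t_j)$, or zero if there is no such time. For $i\le j$,
$$S(t_j)^{1/2}\le e^{-j/2}+\eta\le e^{(i-j)/2}S(t_i)^{1/2}+2\eta.$$
Minkowski's inequality gives $p_j^{1/2}\le e^{(i-j)/2}p_i^{1/2}+2\epsilon$. Hence
$$p_j\le4e^{i-j}p_i\qquad\text{if }i\le j\text{ and }p_j\ge16\epsilon^2.\tag{S6}$$

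Fix $x\ge1$, and let $j_1$ be the first index with $p_j<\max(16\epsilon^2,x/m)$. It is finite by (S6). By Chebyshev's inequality and (S6), the probability that $|N_i-mp_i|>mp_i/2$ for some $i<j_1$ is at most
$$\sum_{i<j_1}\frac4{mp_i}\le\frac{16}x\sum_{i<j_1}e^{i-j_1+1}\le\frac{26}x.$$
Outside this event, $N_j\le\frac32mp_j\le6e^{i-j}mp_i\le12e^{i-j}N_i$ for all $i<j<j_1$. Thus $\hat b\ge j_1$ and $\Gamma_1\le\bar w1(\hat R\ge j_1)$. By (S2), this bound has mean $\lesssim p_{j_1}^\alpha\lesssim(x\bar\epsilon^2)^\alpha$. Since $x$ is arbitrary, $P_m\Gamma_1=O_p(\bar\epsilon^{2\alpha})$.

*The retained subjects.* For finite $\gamma$, let $j_0\ge2$ be the least integer with $e^{-(1+\gamma)(j_0-2)}\le\bar\epsilon^2$. For $\gamma=\infty$, let $j_0=3+\lceil\log M\rceil$. In both cases $e^{(1-c)j_0}\lesssim\bar\epsilon^{2\alpha-2}$, and (S3) gives
$$p_{j_0}\le P(\mathcal T)+P(R\ge j_0-2)\lesssim\bar\epsilon^2.$$
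Rule (4) guarantees $N_j\le12e^{j_0-j}N_{j_0}$ for $j_0\le j<\hat b$. Since $c>0$,
$$P_m\Gamma_2\le e^{(1-c)j_0}P_m1_{\mathcal T}+\sum_{j_0\le j<\hat b}e^{(1-c)(j+1)}\frac{N_j}m\lesssim e^{(1-c)j_0}\Big(P_m1_{\mathcal T}+\frac{N_{j_0}}m\Big).$$
The right side has mean $\lesssim\bar\epsilon^{2\alpha}$. ∎

### S2.2 Proof of Lemma 2

*Proof.* Fix $\theta$ and $\bar\mu\in\mathcal B$. We write $\delta$ for the corresponding sum of norms and take the infimum at the end. Put
$$\nu(l)=\sup_t|\hat\mu-\bar\mu|(t,l),\qquad u=|\mu_0-\bar\mu|(U,L)+\nu(L),$$
so that $u\le4M$ and $\|u\|_2\le\delta$. In the Stieltjes calculations we use right-continuous versions of $\theta$ and $\bar\mu$. This alters countably many values with $t<\tau$ and changes no expectation.

*Step 1: an exact expansion.* Condition on $L=l$, and recall that $\psi(\theta)=E\{Q(0)\}$. If $\rho>1$, then $\mathcal T$ is certain and $|E(\phi^*_\theta|l)-Q(0)|\le M$. Otherwise let $t^*=\max\{t\le\tau:S(t)\ge\rho\}$, so that $\mathcal T=\{U>t^*\}$. On $[0,t^*]$ define
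$$D=\hat\Lambda-\Lambda,\qquad Z(t)=\int_0^t(1-\theta)\,dD,\qquad X=S_\theta(Q-\hat Q).$$
Then $\hat w=we^Z$. With $g=\theta S_\theta(\hat Q-\bar\mu)$,
$$-dX=S_\theta\{d\hat Q+\theta(\mu_0-\hat Q)\,d\Lambda\}=\theta S_\theta\{(\mu_0-\bar\mu)\,d\Lambda+(\bar\mu-\hat\mu)\,d\hat\Lambda\}+g\,dD.\tag{S7}$$

Let $\phi^\circ=\phi^*_\theta+1_{\mathcal T}\{\hat Q(0)+\int_0^{t^*}\hat w\,d\hat Q\}$. Integration by parts, (S1) and (S3) give $|\phi^\circ-\phi^*_\theta|\lesssim1_{\mathcal T}\bar w$. By (3) and (S7),
$$\begin{aligned}E(\phi^\circ|l)-Q(0)&=-X(0)-\int_0^{t^*}e^Z\,dX+1(t^*=\tau)e^{Z(\tau)}X(\tau)\\&=-\int_0^{t^*}(e^Z-1)\,dX+1(t^*=\tau)(e^{Z(\tau)}-1)X(\tau)-1(t^*<\tau)X(t^*).\end{aligned}$$
The last term is at most $2M\,E(1_{\mathcal T}\bar w|l)$ in absolute value. Therefore
$$|E(\phi^*_\theta|l)-Q(0)|\lesssim E(1_{\mathcal T}\bar w|l)+A_1+A_2+|A_3|,$$
where the $A_i$ are zero if $\rho>1$, and otherwise
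$$A_1=E\{1_{\mathcal T^c}|\hat w-w|(U)\,u\,|\,l\},\qquad A_2=\nu\int_0^{t^*}|\hat w-w|S\,d\hat\Lambda,\qquad A_3=\int_0^{t^*}(e^Z-1)g\,dD.$$
By (S2) and (S3), $E(1_{\mathcal T}\bar w)\lesssim\bar\epsilon^{2\alpha}$.

Put $a=1-\theta$, $J(t)=\int_{(0,t]}D\,d\theta$ and $V(t)=\int_{(0,t]}S^{-1/2}|d\theta|$. Then $Z=aD+J$, $|J|\le4\eta V$ and $V\le MS^{-1/2}$. Hence, on $[0,t^*]$,
$$|e^Z-1|\lesssim\eta(|a|S^{-1/2}+V)\lesssim\eta S^{-1/2}\lesssim1,\qquad\hat S\asymp S,\qquad\hat w\asymp w.\tag{S8}$$

*Step 2: the quadratic term.* Although $D$ is small, its variation need not be. We therefore integrate $(e^Z-1)\,dD$ explicitly. Let
$$H(t)=\int_0^{D(t)}\big(e^{a(t)y+J(t)}-1\big)\,dy.$$
The partial derivatives of this expression in $D$, $a$ and $J$ are $e^Z-1$, $O(D^2)$ and $O(|D|)$. Also $D$ is continuous and $|dJ|=|D||d\theta|$. The chain rule for functions of bounded variation, with the mean value theorem at jumps, gives
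$$|dH-(e^Z-1)\,dD|\lesssim D^2|d\theta|\lesssim\eta^2S^{-1}|d\theta|.$$
Moreover $H(0)=0$, and
$$|H|\lesssim\eta^2(|a|S^{-1}+VS^{-1/2})\lesssim\eta^2S^{-1},$$
$$|g|\lesssim wS,\qquad|dg|\lesssim wS\,(|d\theta|+|d\bar\mu|+d\Lambda+d\hat\Lambda).$$

Let $w^*=S(t^*)^{c-1}$, which bounds $w$ on $[0,t^*]$. Integrating $\int g\,dH$ by parts yields
$$|A_3|\lesssim\eta^2\Big\{w^*+\int_0^{t^*}w|a|\,(d\Lambda+d\hat\Lambda)+w^*\int_0^{t^*}VS^{1/2}(d\Lambda+d\hat\Lambda)\Big\}.$$
The first integral is at most a constant times the variations of $w$ and $\hat w$ on $[0,t^*]$, and so is $\lesssim w^*$ by (S1). Since $\hat S\asymp S$, we have $\int_t^{t^*}S^{1/2}(d\Lambda+d\hat\Lambda)\lesssim S(t)^{1/2}$. By Fubini's theorem the second integral is then $\lesssim\mathrm{TV}(\theta)\le M$. Thus $|A_3|\lesssim\eta^2w^*$.

The variable $\chi=1(\rho\le1,\,U\ge t^*)\,\eta^2/S(t^*)$ lies in $[0,1]$ and has conditional mean $\eta^21(\rho\le1)$. Where it is nonzero, $\bar w\ge w^*$. By (S2),
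$$E|A_3|\lesssim E(\chi\bar w)\lesssim\epsilon^{2\alpha}.$$

*Step 3: the cross terms.* By (S8), and because $\hat\Lambda(t^*)\le\Lambda(t^*)+2$,
$$A_2\lesssim\nu\eta\int_0^{\hat\Lambda(t^*)}e^{(1/2-c)x}dx\lesssim\nu\eta\Big(1+\int_0^{t^*}S^{c-1/2}\,d\Lambda\Big).\tag{S9}$$

Suppose first that $\alpha=1$, so that $c=1$ or $\Lambda$ is bounded. Then $w$ and its variation are bounded, and $A_2\lesssim\nu\eta$. Also
$$E\{1_{\mathcal T^c}(w^2a^2/S)(U)\,|\,l\}\lesssim1+\int_0^{t^*}w|a|\,d\Lambda\lesssim1.$$
Minkowski's inequality gives $E\{1_{\mathcal T^c}V(U)^2|l\}\le M^2$, because $1(U\ge t)S(t)^{-1/2}$ has conditional norm one. By (S8) and the Cauchy–Schwarz inequality, $E(A_1+A_2)\lesssim\epsilon\delta$.

Now let $\alpha<1$, and put $z=1_{\mathcal T^c}\,\eta(L)e^{R/2}\le1/2$. By (S8) and (S9),
$$E(A_1+A_2)\lesssim\epsilon\delta+E(\bar wzu).$$
Let $x_j=e^{-(1+\gamma)j/2}$. The layer $\{j\le R<j+1\}$ has probability $\lesssim x_j^2$, and conditional probability at most $e^{-j}$ given $L$. On this layer $\bar w\lesssim x_j^{2\alpha-2}$. The restrictions of $z$ and $u$ to it have norms $\lesssim\epsilon\wedge x_j$ and $\lesssim\delta\wedge x_j$. Since $z=0$ when $R>\log n$,
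$$E(\bar wzu)\lesssim\sum_{0\le j\le\log n}x_j^{2\alpha-2}(\epsilon\wedge x_j)(\delta\wedge x_j).$$
We bound this sum in three cases.

- If $1/2<\alpha<1$, use $\epsilon\wedge x_j\le\epsilon$ and split at $x_j=\delta$. The two geometric series give $O(\epsilon\delta^{2\alpha-1})$.
- If $\alpha<1/2$, use $\delta\wedge x_j\le x_j$ and split at $x_j=\epsilon$. This gives $O(\epsilon^{2\alpha})$.
- If $\alpha=1/2$, each term is at most $\epsilon$, which gives $O(\epsilon\log n)$.

In each case the bound also dominates $\epsilon\delta$, which completes the proof. ∎

### S2.3 Proof of Lemma 3

*Proof.* (a) The envelopes follow from (S1) and (S3). Let $(\Lambda,\mu)$ be either the true or the estimated pair, and suppose $\Lambda(U|L)<\infty$. The measure
$$\lambda_O(dt)=\mathrm{Dirac}_U(dt)+e^{-c\{\Lambda(t)-\Lambda(U)\}_+}\,d\Lambda(t)$$
does not depend on $\theta$, and has mass at most $1+\Lambda(U)+1/c$. Put $\kappa=\int|\theta-\theta'|(t,L)\,\lambda_O(dt)$.

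For $t\le U$ we have $|w_\theta-w_{\theta'}|(t)\le e^{(1-c)\Lambda(U)}\kappa$. Next,
$$d\{S_\theta(Q_\theta-Q_{\theta'})\}=S_\theta(\theta-\theta')(Q_{\theta'}-\mu)\,d\Lambda.$$
The expression in braces vanishes at $\tau$, or in the limit as $\Lambda\to\infty$. Integrating from $t$ gives $|Q_\theta-Q_{\theta'}|(t)\le2M\kappa$ for $t\le U$. Substituting these bounds into (2), with $dw=(1-\theta)w\,d\Lambda$, we obtain
$$|\phi(\theta;\Lambda,\mu)-\phi(\theta';\Lambda,\mu)|\lesssim(1+|Y|)\{1+\Lambda(U)\}e^{(1-c)\Lambda(U)}\kappa.$$

Recall that $\hat R\le R+2$ on $\mathcal T^c$. In both classes the increment is therefore at most the envelope $F'$ times $\|\theta-\theta'\|_{L_2(\pi_O)}$. Here $\pi_O$ is $\lambda_O$, normalized and placed on $[0,\tau]\times\{L\}$. For a finitely supported law $\mathbb Q$, let $\pi$ be the mixture of the $\pi_O$ with weights proportional to $F'^2d\mathbb Q$. The $L_2(\mathbb Q)$ norm of the increment is at most $\|F'\|_{L_2(\mathbb Q)}\|\theta-\theta'\|_{L_2(\pi)}$, which gives the covering bound. Pointwise measurability follows from Assumption 2 and dominated convergence.

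(b) The inequality $\alpha>1/2$ means $2(1-c)<1+\gamma$. Hence $\|F\|_2\lesssim1$, by (1) and Assumption 1a.

Fix $0<y<x<1$ and consider the event $\{S(U|L)\ge x,\ \rho(L)\le y\}$, on which $\phi^*_\theta=\hat\phi_\theta$. We use the notation of Section S2.2, with $\bar\mu$ chosen so that $\|u\|_2\to0$. Let $t'=\max\{t\le\tau:S(t)\ge y\}$, so that $U\le t'\le t^*$.

If $t'<\tau$, then $|X(t')|\le2My^c$. If $t'=\tau$, then $|X(t')|\le C_yE(u|L)$. Integrate (S7) backward from $t'$, treating the term $g\,dD$ by parts. This gives
$$\sup_{t\le t'}|X(t)|\le2My^c+C_y\{\eta+E(u|L)\}.$$
On $[0,U]$ we have $|Q-\hat Q|\le x^{-M}|X|$, and $|\hat w-w|\le C_x\eta$ by (S8). The variations of $\hat w$ and $Q$ there are at most $C_x$. By (2) and integration by parts,
$$\sup_\theta|\phi^*_\theta-\phi_\theta|\le(1+|Y|)\big[C_xy^c+C_{x,y}\{\eta+E(u|L)\}\big].$$
The probability of the event is at least $1-x-o(1)$. Let $\bar\epsilon+\delta\to0$, then $y\to0$, and then $x\to0$. It follows that $\sup_\theta|\phi^*_\theta-\phi_\theta|\to0$ in $P$-probability. This supremum is bounded by the fixed function $2F\in L_2(P)$, so it also tends to zero in $L_2(P)$. ∎
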